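# Structure of the Optimal Version Innovation Age Thresholds for a Two-State Markov Source with Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor with a finite battery reports a two-state Markov source over an erasure channel with feedback. A threshold policy is known to minimize the average truncated Version Innovation Age (VIA). We study how its thresholds are related. For all parameter values, they are nonincreasing in the battery level. Moreover, if $\tau$ is the threshold of the slower source state, the threshold of the faster state is at least $\lfloor(1+\kappa)(\tau-1)\rfloor$, with an explicit $\kappa\ge0$. The slope is best possible for an error-free channel. In that case, at non-full battery levels, with rare energy arrivals and a sufficiently high truncation level, the ratio of the two thresholds tends to $(p+q)/(2p)$, where $p\le q$ are the switching probabilities. We also prove that two properties suggested by simulations fail in general: the slower state can have the larger threshold, and harvesting more energy can raise a threshold.

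## I. Introduction

A sensor that runs on harvested energy must decide which observations are worth a transmission. The Age of Information (AoI) [1] bases this decision on elapsed time, whereas the *Version Innovation Age (VIA)* [2] counts the source changes that the receiver has missed. Salimnejad, Ephremides, Kountouris, and Pappas [3] cast VIA minimization for a two-state Markov source as a Markov decision process (MDP). Their main theorem gives a VIA threshold for each battery level and source state, but no relation between these thresholds. Their numerical results show three further features: the thresholds fall as the battery fills, they are lower in the slower source state, and they fall as the harvesting rate grows. For AoI, the closest result is [4], which proves monotonicity in the battery level for Poisson energy arrivals and an error-free channel. The work in [5] treats erasures with feedback for a unit battery. Age thresholds are obtained in [6] for query-based version age, and in [7], which also uses concavity in the age, for rateless coding. In the actuation model of [8], battery monotonicity is left open, and the transmission rate is seen numerically to be nonmonotone in the harvesting rate. For delay minimization, [9] shows that battery monotonicity can fail.

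This paper strengthens the theorem of [3] in the same model and decides which of the three features hold in general. The first always holds (Theorem 1). The second holds up to one unit, as a consequence of a linear inequality between the thresholds of the two source states (Theorem 2), and that unit cannot be removed (Theorem 3). The third is false in general (Theorem 4). To our knowledge, Theorems 2–4 have no counterpart in earlier work. Theorem 1 uses the standard method of propagating a cone of value functions [10], [11], and one of our cone inequalities comes from [3]. The other results rest on a test that looks one full source cycle ahead, in the spirit of the one-step rule for monotone stopping problems [12].

## II. System Model

We use the slotted model of [3]. The source $X_t\in\{0,1\}$ leaves state $x$ with probability $r_x$ per slot, where $r_0=p$ and $r_1=q$. We label the states so that $0<p\le q\le1$, making state $0$ the slow one. Put $\bar x=1-x$ and $L=1/p+1/q$.

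The battery has capacity $E\ge1$. Energy arrivals $b_t$ are i.i.d. Bernoulli with mean $\beta\in(0,1)$, and $\bar\beta=1-\beta$. A transmission ($\alpha_t=1$) requires $e_t\ge1$, and $e_{t+1}=\min\{e_t-\alpha_t+b_t,E\}$. It succeeds with probability $p_s\in(0,1]$ and fails with probability $p_f=1-p_s$, and the sensor learns the outcome at once. The source, the arrivals, and the channel outcomes are independent.

The VIA is truncated at $N=\Delta_{\max}\ge1$. If $d_t$ indicates a successful delivery in slot $t$, then
$$\Delta_{t+1}=\min\{(1-d_t)\Delta_t+\mathbb 1(X_{t+1}\ne X_t),\,N\}.$$

## III. Problem Formulation

The MDP has the following components.

- **States:** triples $(e,x,j)$ of battery level, source state, and VIA. Functions of the state are extended to $j>N$ by their values at $j=N$.
- **Actions:** idle, or transmit if $e\ge1$.
- **Cost:** $c(j)=\min\{j,N\}$.

The objective is to minimize $\limsup_{n\to\infty}\frac1n\mathbb E\sum_{t=1}^n\Delta_t$ over causal policies.

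### A. Transition Probabilities

Throughout, $e'=\min\{e+b,E\}$ with $b$ Bernoulli$(\beta)$. Define
$$
\begin{aligned}
KV(e,x,j)&=(1-r_x)V(e,x,j)+r_xV(e,\bar x,j+1),\\
PV(e,x,j)&=\mathbb E\,KV(e',x,j),\\
TV(e,x,j)&=p_sV(e-1,x,0)+p_fV(e-1,x,j),\qquad e\ge1 .
\end{aligned}
$$
The expected next value is $PV$ after idling and $TPV$ after transmitting. The *advantage of transmitting* is $A=PV-TPV$. Write $A^\pm=\max\{\pm A,0\}$, and set $A^+=0$ at $e=0$. Bellman's equation is
$$\theta+V=c+PV-A^+. \tag{1}$$

### B. Analytical Results

Let $G_V(e,x,j)=V(e,x,j+1)-V(e,x,j)$.

**Definition 1.** $\mathcal K$ is the set of functions $V$ such that, for each $x$:

- (K1) $V$ is nonincreasing in $e$, and nondecreasing and concave in $j$;
- (K2) $G_V$ is nonincreasing in $e$;
- (K3) $V-TV$ is nondecreasing in $e\ge1$ and in $j$.

This is a closed convex cone that contains $c$ and the constants. The monotonicity in $j$ in (K3) is the inequality used in [3].

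**Proposition 1.** *If $V\in\mathcal K$, then $PV\in\mathcal K$ and $PV-A^+\in\mathcal K$.*

*Proof.* For fixed $x$, $PV$ is a mixture of shifts of $V(\cdot,0,\cdot)$ and $V(\cdot,1,\cdot)$. We therefore suppress $x$ and check the two shifts. Both preserve (K1) and (K2).

For $V'(e,j)=V(e,j+1)$,
$$(V'-TV')(e,j)=(V-TV)(e,j+1)-p_sG_V(e-1,0),$$
so (K3) holds. For $V'(e,j)=V(\min\{e+1,E\},j)$, the function $V'-TV'$ equals $(V-TV)(e+1,j)$ when $e<E$. At $e=E$ it equals $p_s[V(E,j)-V(E,0)]$. By (K1), this is nondecreasing in $j$ and is at least $(V-TV)(E,j)$. Hence $W=PV\in\mathcal K$.

It follows that $A$ is nondecreasing in $e$ and $j$, and that $A(e,0)\le0$. Let $U=W-A^+$. It equals $\min\{W,TW\}$ for $e\ge1$ and $W$ for $e=0$, so it satisfies (K1). Property (K3) follows from
$$(U-TU)(e,j)=p_fA^+(e-1,j)-A^-(e,j). \tag{2}$$
Finally, $z^+-y^+=\min\{z^+,z-y\}$ for $z\ge y$. Thus, for $e\ge1$,
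$$G_U(e,j)=\max\{G_W(e,j)-A^+(e,j+1),\ p_fG_W(e-1,j)\}.$$
Both entries are nonincreasing in $e$, and $G_U(1,j)\le G_W(0,j)=G_U(0,j)$. This gives (K2). ∎

**Proposition 2.** *Equation (1) has a solution $(\theta,V)$ with $V\in\mathcal K$ and with $\max V-\min V$ locally bounded in the parameters.*

*Proof.* By Proposition 1 and value iteration, the $\gamma$-discounted value function $V_\gamma$ lies in $\mathcal K$. Its increments satisfy $G_{V_\gamma}\le\mathbb 1(j<N)+PG_{V_\gamma}$, so they are at most $N/p$. From any state, idling reaches $(E,x,N)$ in mean time at most $C_0=E/\beta+(N+1)/p$. Therefore
$$\max V_\gamma\le NC_0+N^2/p+V_\gamma(E,x,0),\qquad x=0,1.$$
By (K1), $\min V_\gamma$ is one of the values $V_\gamma(E,x,0)$. A limit point of $((1-\gamma)\min V_\gamma,\ V_\gamma-\min V_\gamma)$ as $\gamma\uparrow1$ solves (1). ∎

For any solution of (1), $\theta$ is the optimal average cost from every initial state, and a stationary policy that always takes a minimizing action is optimal [13, Prop. 4.2.1]. Fix a solution in $\mathcal K$. For $e\ge1$ define
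$$\tau(e,x)=\min\{j\ge1:A(e,x,j)\ge0\}\in\{1,\dots,N,\infty\}.$$

**Theorem 1.** *It is optimal to transmit exactly when $e\ge1$ and $\Delta\ge\tau(e,x)$. Moreover,*
$$\tau(1,x)\ge\tau(2,x)\ge\dots\ge\tau(E,x),\qquad \tau(e,0)\le N .$$
*Up to an additive constant, $V$ is the only solution of (1) in $\mathcal K$, and it is the only solution at all if $p<1$ and $p_s<1$. Both $\theta$ and $A$ are continuous in $(p,q,\beta,p_s)$.*

*Proof.* See Appendix A. ∎

Our main result compares the two source states. Define
$$\kappa=\frac{p_s(q-p)}{2p\,[\,p_s+(p+q)p_f\,]},\qquad \omega=\frac{q\bar\beta}{\beta+q\bar\beta},\qquad \sigma=\frac{q+\omega p}{(1+\omega)p}.$$

**Theorem 2.** *For all parameter values and all $1\le e\le E$,*
$$\tau(e,1)\ \ge\ \big\lfloor(1+\kappa)(\tau(e,0)-1)\big\rfloor . \tag{3}$$
*If $e<E$ and the right side of (4) is less than $N$, then also*
$$\tau(e,1)\ \le\ \big\lceil\sigma(\tau(e,0)+1)+3p_f/p_s\big\rceil . \tag{4}$$

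*Proof.* See Appendix B. ∎

In particular, $\tau(e,0)\le\tau(e,1)+1$ always holds. The ordering $\tau(e,0)\le\tau(e,1)$ seen in [3] holds whenever $\kappa(\tau(e,0)-1)\ge1$, and it holds at every battery level if $\kappa\ge1$. Note that $\kappa$ does not depend on $\beta$, $E$, or $N$.

**Corollary 1.** *Let $p_s=1$, and fix $p$, $q$, $E$ and $1\le e<E$. If $\beta\to0$ and $\beta N\to\infty$, then $\tau(e,0)\to\infty$ and*
$$\frac{\tau(e,1)}{\tau(e,0)}\longrightarrow\frac{p+q}{2p}=1+\kappa .$$

*Proof.* See Appendix B. ∎

## IV. Counterexamples

Both examples use a large battery, for which the optimal cost can be computed. Let
$$R=\sum_{j=0}^{N-1}\frac{N-j}{r_{j\bmod2}}-N .$$

**Proposition 3.** *Let $p_s=1$. Let $n$ be a positive even integer with $n\ge N$, or with $n\ge N-1$ if $p=q=1$. Then $\theta\to N-\beta R$ as $E\to\infty$, uniformly for $\beta$ in compact subsets of $(0,2/(nL))$.*

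*Proof.* If no further delivery occurs, the expected sum of $N-\Delta_t$ over the slots following a delivery in state $0$ is $R$. For a delivery in state $1$ it is at most $R$, since $\sum_{j<N}(-1)^j(N-j)\ge0$. The delivery rate is at most $\beta$, so for all $\beta$ and $E$,
$$\theta\ge N-\beta R. \tag{5}$$

For the converse, transmit only in state $0$, whenever energy is available and at least $n$ changes have occurred since the last delivery. Each delivery then earns the full $R$.

Start with an empty battery, and let $\ell_i$ be the level left by the $i$th transmission. If $\ell_i\ge1$, then $\ell_{i+1}\le\ell_i-1+J$, where $J$ is the harvest during $n$ changes. It has an exponential tail and mean $\beta nL/2<1$. If $\ell_i=0$, the harvest until the next transmission also has an exponential tail.

Hence $\mathbb E[z^{\ell_{i+1}}\mid\ell_i]\le\delta z^{\ell_i}+C$ for some $z>1>\delta$, with constants independent of $E$ and locally uniform in $\beta$. So $\mathbb Ez^{\ell_i}$ is bounded, and the expected overflow between transmissions vanishes as $E\to\infty$. The delivery rate therefore tends to $\beta$. ∎

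**Theorem 3.** *Let $N=7$ and $p_s=1$. For every sufficiently large $E$ there are $p<q$ and $\beta$ such that $A(E,0,3)<0<A(E,1,3)$ and*
$$\tau(E,0)=4,\qquad\tau(E,1)=3 .$$

*Proof.* See Appendix C. ∎

The cause is parity. At low battery levels the sensor waits six changes between updates, so it keeps updating in the same source state. At level $E-1$ it waits five. An update in the fast state at a full battery therefore favors a long run of later updates in the slow state.

**Theorem 4.** *Let $N=3$ and $p_s=1$. There are $p<q$, $E$ and $\beta_1<\beta_2$ such that $A(E,1,2)>0$ at $\beta_1$ and $A(E,1,2)<0$ at $\beta_2$. Thus $\tau(E,1)\le2$ at the lower harvesting rate and $\tau(E,1)\ge3$ at the higher one.*

*Proof.* See Appendix D. ∎

The inequalities for $A$ are strict, so neither effect comes from tie-breaking. By Theorem 1, both persist on open sets of parameters with $p<q<1$ and $p_s<1$.

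## V. Conclusion

The optimal VIA thresholds are monotone in the battery level. They are ordered by source speed up to one unavoidable unit, and they need not be monotone in the harvesting rate. The slope in (3) is optimal for an error-free channel. We have not determined the best slope for $p_s<1$, or the smallest battery for which the two counterexamples occur.

## Appendix A: Proof of Theorem 1

Since $PV\in\mathcal K$, the advantage $A$ is nondecreasing in $e$ and $j$, and $A(e,x,0)\le0$. This proves that the threshold policy is optimal and that $\tau(\cdot,x)$ is nonincreasing. The remaining claims use the following tools, which also serve the later appendices.

*Increments.* Write $G=G_V$. We have $G=0$ for $j\ge N$. For $j<N$ we have $G\ge1$, because $V-c\in\mathcal K$, and (1) gives
$$G=w+PG,\qquad w(e,x,j)=1-A^+(e,x,j+1)+A^+(e,x,j)\le1. \tag{6}$$
Thus $G$ is the expected sum of $w$ along an idling trajectory, until the VIA reaches $N$. By (6) and (K2),
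$$G(e,x,j)\le1/r_x+G(e,\bar x,j+1). \tag{7}$$
Concavity and iteration of (7) yield
$$G(e,x,0)\le\frac1{r_x}+G(e,\bar x,0),\qquad G(e,1,0)\le\frac Np,\qquad \sum_xG(e,x,0)\le NL. \tag{8}$$
Similarly, (6), (7) and concavity give
$$A^+(e,0,j+1)-A^+(e,0,j)\le1+p\,[G(e,1,j+1)-G(e,0,j)]\le1+p/q. \tag{9}$$

*Full battery.* At $e=E$ we have $P=K$, so
$$r_x[V(E,\bar x,j+1)-V(E,x,j)]=\theta-c(j)+A^+(E,x,j), \tag{10}$$
$$G(E,x,j)=w(E,x,j)/r_x+G(E,\bar x,j+1),\qquad j<N. \tag{11}$$
Dividing (10) at $j=0$ by $r_x$ and summing over $x$ gives
$$G(E,0,0)+G(E,1,0)=\theta L. \tag{12}$$
Let $\Phi(x,j)=V(E,x,j)-V(E,x,0)-c(j)$. Since $V-c\in\mathcal K$, it is nondecreasing and concave in $j$, and $\Phi(x,0)=0$.

*A recursion for $A$.* Fix $e\ge1$. Let $h=0$ if $e<E$, and $h=(\beta/\bar\beta)\Phi$ if $e=E$. Define
$$g_x=\mathbb E\,G(e'-1,x,0)-1,\qquad \mu(x,j)=\frac{Kc(x,j)+h(x,j)}{r_x}-1-g_{\bar x}.$$
Since $Kc(x,j)\le j+r_x$,
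$$\mu(x,j)\le\frac{j+h(x,j)}{r_x}-g_{\bar x},\quad\text{with equality for }j<N. \tag{13}$$
Put $Y(e,x,j)=p_fA^+(e-1,x,j)-A^-(e,x,j)$. By (1) and (2), $V-TV=p_sc+Y$. The shift identities in the proof of Proposition 1 now give
$$p_sr_x\,\mu(x,j)+\mathbb E\,KY(e',x,j)=\begin{cases}A(e,x,j),&e<E,\\[2pt] (A-\beta p_sA^+)(E,x,j)/\bar\beta,&e=E.\end{cases} \tag{14}$$
For $e=E$ we used that the event $b=1$ contributes
$$p_s[PV(E,x,j)-PV(E,x,0)]=p_s[\Phi(x,j)+A^+(E,x,j)].$$
The right side of (14) is at least $A$ when $A\ge0$. It is at most $A$ when $A<0$, strictly so if $e=E$.

**Lemma 1.** *Let $u=A^-(e,x,j)$ and $v=A^-(e,\bar x,j+1)$.*

*(i) If $u=0$, then $p_s\mu(x,j)\ge\bar\beta v-p_fA^+(e,\bar x,j+1)$.*

*(ii) If $u>0$, then $p_s\mu(x,j)\le v-u$. The inequality is strict if $e=E$, or if $e<E$ and $A^-(e+1,\bar x,j+1)<v$.*

*(iii) If $u>0$, then either $v=0$ and $\mu(x,j)<0$, or $v>0$ and $\mu(x,j)+\mu(\bar x,j+1)\le0$.*

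*Proof.* Note that $e'-1\le e\le e'$. In case (i), monotonicity of $A$ gives
$$Y(e',x,j)\le A(e,x,j),\qquad \mathbb E\,Y(e',\bar x,j+1)\le p_fA^+(e,\bar x,j+1)-\bar\beta v.$$
In case (ii), it gives
$$Y(e',x,j)\ge-u,\qquad Y(e',\bar x,j+1)\ge-A^-(e',\bar x,j+1)\ge-v.$$
Substituting into (14) proves both claims.

Part (iii) follows at once from (ii) if $v=0$. If $v>0$, applying (ii) at $(\bar x,j+1)$ gives $p_s\mu(\bar x,j+1)\le A^-(e,x,j+2)-v\le u-v$. Add this to (ii). ∎

*Finiteness of $\tau(e,0)$.* Suppose $A(e,0,N)<0$, and take the largest such $e$. By (8), $\mu(0,N)\ge0$ and $\mu(0,N)+\mu(1,N)\ge0$. Lemma 1(iii) forces $A(e,1,N)<0$. Now apply Lemma 1(ii) at $(0,N)$ and at $(1,N)$. The second inequality is strict by the choice of $e$. Their sum gives $\mu(0,N)+\mu(1,N)<0$, a contradiction.

*Uniqueness and continuity.* Let $V'$ be another solution. Let $\pi$ and $\pi'$ be minimizing policies for $V$ and $V'$, with kernels $P_\pi$ and $P_{\pi'}$, taking the threshold policy for a solution in $\mathcal K$. Then
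$$P_\pi(V-V')\le V-V'\le P_{\pi'}(V-V').$$
So the set of minimizers of $V-V'$ is closed under $\pi$, and the set of maximizers is closed under $\pi'$. It suffices to show that these sets meet.

If $V'\in\mathcal K$, both sets contain $(0,0,N)$. Indeed, the slow-state thresholds are finite, so a long period without arrivals empties the battery.

Now let $V'$ be arbitrary and $p,p_s<1$. A run of source changes in which all attempts fail shows that some $(e,0,N)$ is a maximizer. Every such state is reachable from $(0,0,N)$ under $\pi$: deliver once, charge to level $e$ with no source change, and then let the source change while each attempt fails and is offset by an arrival. So this state is also a minimizer.

Finally, by Proposition 2, the normalized solutions along a convergent parameter sequence are bounded. Each limit point solves the limiting equation and lies in its cone. Uniqueness then gives continuity. ∎

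## Appendix B: Proofs of Theorem 2 and Corollary 1

*Proof of (3).* Let $k=\tau(e,0)-1<N$. We may assume $k\ge1$, so that $A(e,0,k)<0$. Suppose (3) fails, and put $j=\max\{\tau(e,1),k-1\}\le N$. Then
$$A(e,1,j)\ge0,\qquad 0\le d:=j+1-k\le\kappa k.$$
Let $H=h(1,j)/q$. We first show that
$$\min\{h(0,k),\,h(1,k+1)\}\ge2H/L. \tag{15}$$

This is trivial for $e<E$, so let $e=E$ and suppress it. Summing (11) for $x=1$ gives
$$\Phi(0,j+1)-\Phi(1,j)\ge G(0,0)-1-\frac1q\sum_{i<j}w(1,i).$$
Let $n=\min\{k,j\}$, and iterate (11) $n$ times from $(0,0)$. Since $w(0,i)=1$ for $i<k$ and $w\le1$,
$$G(0,0)-1\ge\frac1q\sum_{i<n}w(1,i)+\frac n2\Big(\frac1p-\frac1q\Big).$$
Hence
$$\Phi(0,j+1)-\Phi(1,j)\ge\frac n2\Big(\frac1p-\frac1q\Big)-\frac{j-n}q\ge0,$$
because either $j=n$, or $n=k$ and $j-k\le\kappa k\le k(q-p)/(2p)$. By concavity and monotonicity, $\Phi(0,k)$ and $\Phi(1,k+1)$ are both at least $\frac k{j+1}\Phi(1,j)$. Since $\frac k{j+1}\ge\frac1{1+\kappa}\ge\frac2{qL}$, (15) follows.

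Return to general $e$. By (9), $A^+(e,0,j+1)\le(1+p/q)d$. Lemma 1(i) at $(1,j)$, together with (13), gives
$$g_0+\frac1q\le\frac kq+H+\frac{p_s+(p+q)p_f}{p_sq}\,d\le\frac{kL}2+H=:\Gamma .$$
By (8), also $g_1\le\Gamma$. From (13) and (15),
$$\mu(0,k)\ge\Big(k+\frac{2H}L\Big)\Big(\frac1p-\frac L2\Big)\ge0 .$$
Lemma 1(iii) therefore gives $A(e,1,k+1)<0$ and $\mu(0,k)+\mu(1,k+1)\le0$. The first inequality implies $k+1<j\le N$, so (13) is an equality at $(1,k+1)$. But then
$$\mu(0,k)+\mu(1,k+1)\ge2\Gamma+\frac1q-g_0-g_1\ge\frac2q>0,$$
a contradiction. ∎

*Proof of (4).* Let $k=\tau(e,0)$, and let $j<N$ be the right side of (4). Since $\sigma\ge1$, we have $j\ge k+1$. Suppose $A(e,1,j)<0$. Then $v=A^-(e,1,k+1)>0$, and Lemma 1(i) gives $p_s\mu(0,k)\ge\bar\beta v$.

Since $A^+(e,0,k-1)=0$, (9) gives $qA^+(e,0,k+2)\le3(p+q)\le6$. Thus (14) at $(e,1,k+1)$ yields
$$-v\le p_sq\,\mu(1,k+1)-(1-q)\bar\beta v+6p_f .$$
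Eliminating $v$, we obtain
$$\mu(0,k)+\omega\mu(1,k+1)\ge-\frac{6\omega p_f}{qp_s}.$$
Insert (13) with $h=0$, and use $g_1\ge g_0-1/p$ from (8). Since $\omega\le1$,
$$qg_0\le\sigma(k+1)+\frac{6\omega p_f}{(1+\omega)p_s}\le j .$$
So $\mu(1,j)\ge0$. As $A(e,0,j+1)\ge0$, this contradicts Lemma 1(iii). ∎

*Proof of Corollary 1.* Transmitting whenever possible gives $\theta\le1/\beta$. Applying (5) with the cost truncated at any fixed $M\le N$ gives $\theta\ge M-\beta M^2/p$. Hence $\theta\to\infty$, and $g_0,g_1\to\infty$ by (8), (12) and (K2).

Let $m(e)=\max_{x,j}G(e,x,j)$. By (12), $m(E)\le\theta L$. By (6), $m(e-1)\le m(e)+1/\beta$. So $g_0,g_1=O(1/\beta)$.

By (13) and Lemma 1(iii), $A(e,0,k)\ge0$ whenever $\max_xg_x<k<N-1$. Thus $\tau(e,0)=O(1/\beta)=o(N)$, and (4) eventually applies. Lemma 1(i) gives $\tau(e,0)\ge pg_1\to\infty$. Since $\sigma\to(p+q)/(2p)=1+\kappa$, the claim follows from (3) and (4). ∎

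## Appendix C: Proof of Theorem 3

We solve the symmetric case $p=q=1$ and then perturb $p$.

*Step 1: the symmetric thresholds.* By uniqueness, $V$ does not depend on $x$, which we suppress. With $p_s=1$, equation (1) reads $V(e,j)=c(j)-\theta+PV(e-1,0)-A^-(e,j)$ for $e\ge1$. Hence
$$A(e,j)=\min\{j,6\}-t_e-\mathbb EA^-(e',j+1), \tag{16}$$
where $t_E=\theta-1$, and $t_e=\theta-1+\beta A^-(e,0)$ for $e<E$.

Since $A(e,7)\ge0$, we have $t_e\le6$. Downward induction on $j$ shows that $A(e,j)$ has the sign of $\min\{j,6\}-t_e$. Unrolling (16) for $e<E$ gives
$$A^-(e,j)=\sum_{i=j}^5\bar\beta^{\,i-j}\big[(t_e-i)^++\beta A^-(e+1,i+1)\big].$$
Taking $j=0$ gives a fixed-point equation for $t_e$ with Lipschitz constant at most $1-\bar\beta^6$. Thus $t_E,t_{E-1},t_{E-2}$ are continuous functions of $(\beta,\theta)$ that do not depend on $E$. At $(\beta,\theta)=(1/7,4)$, the equations give the following values, rounded to three decimals.

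| level $e$ | $t_e$ | $A^-(e,1),\dots,A^-(e,4)$ |
|---|---|---|
| $E$ | 3 | 3, 1, 0, 0 |
| $E-1$ | 4.686 | 7.802, 4.635, 2.274, 0.686 |
| $E-2$ | 5.149 | not needed |

Proposition 3 with $n=6$ gives $\theta\to7-21\beta$ for $\beta<1/6$. So there is a closed interval $I\subset(0,1/6)$ around $1/7$ such that, for all large $E$ and all $\beta\in I$,
$$2<t_E<4,\qquad 4<t_{E-1}<5,\qquad t_{E-2}>5 .$$
In addition, $A(E,3)=4-\theta$ is negative at the left end of $I$ and positive at the right end. Theorem 1 gives $t_e>5$ for all $e\le E-2$.

We also have $t_e<6$, by downward induction on $e$. If $t_{e+1}<6$, then $A^+(e+1,6)>0=A^+(e+1,1)$, so $w(e+1,j)<1$ for some $1\le j\le5$. Idling from $(e,0)$ reaches this state with positive probability, so $G(e,0)<7$ by (6). Comparing (16) with (14) gives $t_e=\mathbb EG(e'-1,0)-1<6$.

Thus the threshold is $6$ for $e\le E-2$ and $5$ for $e=E-1$. For $j\ge1$, the advantage is nonzero except possibly at $(E,3)$.

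*Step 2: an alternating sum.* Consider the following chain $z_n$. From $(e,j)$ it moves to $(e',\min\{j+1,7\})$, unless $e'\ge1$ and $j+1$ is at least the threshold of level $e'$. In that case it moves to $(e'-1,0)$. The thresholds used are $(6,\dots,6,5,3)$.

Put $y(e,j)=\mathbb EG(e',0,j)$. For the chain started at $(e,0)$ with $0\le e<E$, let $\zeta$ be the hitting time of $(e-1,0)$, or the return time to $(0,0)$ if $e=0$. Define
$$s_e=\mathbb E\sum_{n<\zeta}(-p)^ny(z_n),\qquad\rho_e=\mathbb E(-p)^\zeta,$$
$$\phi_0=\frac{s_0}{1-\rho_0},\qquad\phi_e=s_e+\rho_e\phi_{e-1}. \tag{17}$$
We claim that at $p=1$, $\phi_{E-1}\to-\infty$ as $E\to\infty$, uniformly on $I$. The constants $C,C'>0$ and $\delta<1$ below do not depend on $e$, $E$, or $\beta\in I$.

For $e\ge1$, the event $\zeta>n$ requires at least $\lfloor n/6\rfloor$ arrivals in $n$ slots. Chernoff's bound gives $\Pr[\zeta>n]\le C\delta^n$. The same bound holds for $e=0$, after allowing for the geometric wait for the first arrival. Since $0\le y\le7$, we get $|s_e|\le C$. For $e=0$ we have $\Pr[\zeta=7]\ge\beta\bar\beta^6$, so $1-\rho_0\ge2\beta\bar\beta^6$ and $|\phi_0|\le C$.

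Let $e\ge1$, and let $m$ be its threshold. If no energy arrives in the first $m$ slots, then $\zeta=m$. Otherwise the chain returns to $(e,0)$ before time $\zeta$. Hence $\rho_e=(-\bar\beta)^m/(1-\ell)$ for some $|\ell|<1$, and
$$\rho_e\ge\bar\beta^6/2\quad(1\le e\le E-2),\qquad\rho_{E-1}\le-\bar\beta^5/2. \tag{18}$$

Now let $1\le e\le E-2$. On the event $\zeta<E-1-e$, the battery stays below $E-1$, so every interval between transmissions has length $6$. On this event $\zeta$ is even. Also $y(z_{2n})\ge y(z_{2n+1})$ for $2n<\zeta$, because $y$ is nonincreasing in both arguments. The first pair has $\mathbb E[y(z_0)-y(z_1)]=\mathbb Ew(e',0)=1$. Therefore
$$s_e\ge1-7\,\mathbb E[\zeta;\ \zeta\ge E-1-e],\qquad 1-\rho_e\le2\Pr[\zeta\ge E-1-e].$$
Both error terms have bounded sums over $e$. Together with (18), this shows that all products of consecutive $\rho_e$ in this range lie in $[C',1]$. Iterating (17) gives $\phi_{E-2}\ge C'(E-2)-C$. The claim follows from (17) and (18) at $e=E-1$.

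*Step 3: perturbation.* Fix $E$ so large that Step 1 applies and $\phi_{E-1}\le-1$ on $I$. Take $q=1$ and $p=1-\varepsilon$. By continuity, for small $\varepsilon>0$ the strict signs of Step 1 persist in both source states, and the quantity defined by (17) still satisfies $\phi_{E-1}<0$ on $I$.

Let $\beta_0=\inf\{\beta\in I:A(E,1,3)>0\}$. Then $A(E,1,3)=0$ at $\beta_0$. Suppose that $A(E,0,3)\ge0$ there. The thresholds of Step 2 then attain the minimum in (1) in both source states. Consequently
$$F(e,j)=\frac{PV(e,1,j)-PV(e,0,j)}{\varepsilon}$$
satisfies $F(z_0)=y(z_0)-p\,\mathbb EF(z_1)$ for every starting state $z_0$. It follows that $F(e,0)=\phi_e$ and $F(E,3)=y(E,3)-p\phi_{E-1}$. Hence
$$A(E,0,3)-A(E,1,3)=\varepsilon\big[(1+p)\phi_{E-1}-y(E,3)\big]<0,$$
a contradiction.

So $A(E,0,3)<0$ at $\beta_0$. By the definition of $\beta_0$ and continuity, some nearby $\beta$ satisfies $A(E,0,3)<0<A(E,1,3)$. Since $A(E,x,2)<0<A(E,x,4)$, the thresholds are $4$ and $3$. ∎

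## Appendix D: Proof of Theorem 4

Let $N=3$, $p_s=1$ and $E\ge2$. Because $p_s=1$, we have $G(e,x,j)=1$ whenever $j<N$ and $A(e,x,j)\ge0$. Define
$$\Lambda=\theta L-\frac1p-2,\qquad Q=2+\frac\beta{\bar\beta}\Lambda-qL .$$
In Steps 1 and 2 we assume
$$\Lambda>2/q,\qquad\theta<2,\qquad qL<3, \tag{19}$$
and $\mu$ and $h$ refer to level $E$.

*Step 1: if $Q<0$, then $A(E,1,2)<0$.* First, $A(E,0,1)<0$. Otherwise $G(E,0,1)=G(E,0,2)=1$, and (7) and (12) give $\theta L\le1/p+2/q+2$, contrary to (19).

Now (10) gives $\Phi(1,2)=\theta/q+(\theta-1)/p-2=\Lambda$, so
$$q\mu(1,2)=Q+q\,[L+1-G(E-1,0,0)]. \tag{20}$$
Expand $G(E-1,0,0)$ by (6) over the first two sojourns of the source. We have $w=1$ in the first, and $1-A^+(E,1,2)\le w\le1$ in the second. Therefore
$$G(E-1,0,0)\ge L+1-A^+(E,1,2)/q, \tag{21}$$
$$G(E-1,0,0)\le L+1\quad\text{if }A(E-1,0,2)\ge0. \tag{22}$$
Suppose $A(E,1,2)\ge0$. Since $A(E,0,3)\ge0$ by Theorem 1, (14) gives $A(E,1,2)=q\mu(1,2)$. Then (20) and (21) give $Q\ge0$, which proves the claim.

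*Step 2: consequences of $Q>0$ and $A(E,1,2)\le0$.* Under these hypotheses $\mu(1,2)\le0$. This follows from Lemma 1(iii) if $A(E,1,2)<0$, and from the identity just used if $A(E,1,2)=0$. By (20), $G(E-1,0,0)>L+1$, and by (22), $A(E-1,0,2)<0$. Equation (14) at $(E-1,1,3)$, with (K2) and (19), gives $A^+(E-1,1,3)\le3-qL$. Hence
$$w(E-1,1,2)\ge qL-2,\qquad w(E-1,0,1)=1,\qquad w(\cdot,1,0)=1 .$$
Using (6) and discarding nonnegative terms, we get
$$G(E-1,1,2)\ge\frac{qL-2}{q+\beta},\qquad G(E-1,0,1)\ge\frac{1+\bar\beta p\,G(E-1,1,2)}{p+\beta}.$$
The probability of no arrival during a sojourn in state $1$ is $\omega$, so
$$G(E-1,1,0)\ge\frac1q+\frac\omega{p+\beta}\Big(1+\bar\beta p\,\frac{qL-2}{q+\beta}\Big). \tag{23}$$

We now bound the same quantity from above. We have $A(E,0,2)\ge0$. Otherwise $w(E,x,j)=1$ for both $x$ and $j\le1$, and (11) and (12) give $\theta\ge2$.

Let $D=PV(E-1,1,0)-PV(E-1,0,0)$. Substitute $V(E,x,j)=c(j)-\theta+PV(E-1,x,0)-A^-(E,x,j)$ into (10) at $(1,2)$ and at $(0,2)$:
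$$q[1-D+A^-(E,1,2)]=\theta-2,$$
$$p[1+D-A^-(E,1,3)]=\theta-2+A(E,0,2).$$
The first equation gives $D\ge(2-\theta)/q$. By (14),
$$A(E,0,2)=2+p+h(0,2)-pG(E-1,1,0)-pA^-(E,1,3),$$
so the second equation becomes $G(E-1,1,0)=(\theta+h(0,2))/p-D$. Finally, (10) gives $\Phi(0,2)=\theta L-1/q-2$. Therefore
$$G(E-1,1,0)\le\theta L-\frac2q+\frac\beta{p\bar\beta}\Big(\theta L-\frac1q\Big). \tag{24}$$

*Step 3: choice of parameters.* Put $q=\varepsilon$, $p=\varepsilon/a$ and $\beta=\varepsilon\xi$, with $1<a<2$ and $0<\xi<\xi_*(a):=1/(2a+2)$. Let $E\to\infty$ and then $\varepsilon\to0$. Proposition 3 with $n=4$ gives
$$\theta\to\vartheta=3-\xi(4a+2),\qquad\varepsilon\Lambda\to\vartheta(a+1)-a>2,$$
$$Q\to Q_\infty(a,\xi)=1-a+(2a+3)\xi-(4a+2)(a+1)\xi^2 .$$
After multiplication by $\varepsilon$, the right sides of (23) and (24) tend to
$$B_-=1+\frac{a+(a-1)/(1+\xi)}{(1+\xi)(1+a\xi)},$$
$$B_+=\vartheta(a+1)-2+a\xi\,[\vartheta(a+1)-1].$$

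At $a=\sqrt2$ and $\xi=\xi_*(\sqrt2)=(\sqrt2-1)/2$, we have $\vartheta=\sqrt2$ and
$$B_-=\frac{48\sqrt2-53}7>2.126,\qquad B_+=\frac3{\sqrt2}<2.122 .$$
Fix a small box around this point on which $B_->B_+$ and $\vartheta<2$. Take any point of the box with $\xi<\xi_*(a)$ and $Q_\infty\ne0$. For small $\varepsilon$ and then large $E$, condition (19) holds, $Q$ has the sign of $Q_\infty$, and (23) contradicts (24). By Steps 1 and 2, $A(E,1,2)$ is then nonzero and has the sign of $Q_\infty$.

On the curve $\xi=\xi_*(a)$,
$$Q_\infty=\frac{2-a^2}{a+1},\qquad\frac{\partial Q_\infty}{\partial\xi}=1-2a<0 .$$
Within the box, choose $\xi_1$ slightly below $\xi_*(\sqrt2)$, so that $Q_\infty(\sqrt2,\xi_1)>0$. Next choose $a$ slightly above $\sqrt2$, keeping $Q_\infty(a,\xi_1)>0$ and $\xi_1<\xi_*(a)$. Since $Q_\infty(a,\xi_*(a))<0$, some $\xi_2\in(\xi_1,\xi_*(a))$ has $Q_\infty(a,\xi_2)<0$. For small $\varepsilon$ and large $E$, the rates $\beta_1=\varepsilon\xi_1$ and $\beta_2=\varepsilon\xi_2$ have the stated properties. ∎
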